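# Empirical Bayes Pays for Learning Competence: Truth Discovery That Never Loses to the Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truth discovery (TD) algorithms weigh workers by their estimated competence, and sometimes lose to the plain average as a result. Ben Shabat, Meir and Azriel showed that with known competences, optimal weighting followed by an Empirical Bayes step beats every linear unbiased rule. We determine how much of this gain survives when competences are unknown and no loss relative to the average is tolerated.

We first give a linear-time algorithm that strictly dominates the average once the number of questions exceeds an absolute constant. This holds for every ground truth, any three or more independent workers, and arbitrary exchangeable errors of finite variance. Under bounded variance ratios, the same algorithm asymptotically matches the known-competence algorithm, uniformly in the number of workers.

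For Gaussian workers we then locate the exact limit of such guarantees. Below an explicit, exponentially large threshold on the spread of the true answers, the whole benefit of optimal weighting is attainable. Above it, no fraction of the benefit can be guaranteed.

## 1 Introduction

In 1969, Bates and Granger compared two forecasts of airline traffic and observed that their average was more accurate than either one. They went on to propose giving more weight to the forecaster with the better record. Twenty years of experiments later, Clemen (1989) reported that the plain average often did as well as such refinements, or better. This became known as the *forecast combination puzzle*.

Truth discovery faces the same puzzle with less information. Several workers answer the same numerical questions, no true answer is revealed, and competence must be inferred from disagreement alone. If the workers differ, weighting them can remove most of the error. If they are alike, the estimated weights only add noise.

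Ben Shabat, Meir and Azriel (2022) brought a second source of improvement to this problem: after aggregating, shrink the answers towards their common mean with an Empirical Bayes estimator (EBE). With known competences, their algorithm dominates every linear unbiased rule. With estimated competences, they give conditions under which the EBE improves a given TD algorithm. The improved algorithm may nevertheless be worse than the average.

This leads to our question:

**Can an algorithm that does not know the workers' competences be *always* better than the average, and still do as well as an algorithm that knows them?**

Section 2 sets up the model. Section 3 begins by showing that the usual TD algorithms fail, with or without a subsequent EBE. We then use the Empirical Bayes gain as a *budget*: we depart from equal weights only when the expected cost of doing so by mistake is below the gain that shrinkage secures.

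In Section 3.1 this yields a positive answer with no assumption on the shape of the error distributions (Theorem 3.2).

The budget vanishes as the true answers spread out, so there must be a limit. In Section 3.2 we find it for Gaussian workers (Theorem 3.4). It is exponential in the number of questions, the transition is all-or-nothing, and the exponent is a simple function of the arithmetic, geometric and harmonic means of the workers' variances.

Section 4 discusses earlier work. All proofs are in the appendix.

## 2 Preliminaries

There are $n\ge3$ workers and $m$ questions, and $d:=m-1$. We write $\vec1$ for an all-ones vector and $[x]_0^1:=\min\{1,\max\{0,x\}\}$.

### 2.1 Model and Notation

**Observations.** Row $i$ of $\boldsymbol X\in\mathbb R^{n\times m}$ holds the answers of worker $i$. It equals the ground truth $\vec\mu\in\mathbb R^m$ plus her error vector. To *center* a vector is to subtract its mean from every entry. Let $x_i$, $\theta$ and $\epsilon_i$ be the centered row, truth and error, so that $x_i=\theta+\epsilon_i$. Put $y:=\frac1n\sum_ix_i$. The *spread* of the truth is $\tau^2:=\|\theta\|^2/d$.

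**Noise models.** In the *general model*, the workers' error vectors are independent. Each has finite second moments and is exchangeable across questions. Workers may be biased, skewed or heavy-tailed, each in her own way. We set $\sigma_i^2:=E\|\epsilon_i\|^2/d$, assume it is positive, and write $\bar\sigma^2:=\frac1n\sum_i\sigma_i^2$.

The *Normal model* is the special case of independent $X_{ij}\sim\mathcal N(\mu_j,\sigma_i^2)$.

**Evaluation.** An algorithm is a measurable map $\mathrm A:\mathbb R^{n\times m}\to\mathbb R^m$, with risk $\mathcal R(\mathrm A):=E\|\mathrm A(\boldsymbol X)-\vec\mu\|^2$. Let $\bar X$ be the mean of all entries of $\boldsymbol X$. Our algorithms return $\bar X\vec1+\delta$ with $\delta$ centered, so their risk is
$$\mathcal R_0+E\|\delta-\theta\|^2,\qquad \mathcal R_0:=mE(\bar X-\bar\mu)^2 .$$
In the Normal model $\mathcal R_0=\bar\sigma^2/n$. The average $\mathrm{Avg}$ has $\delta=y$ and risk $\mathcal R_0+d\bar\sigma^2/n$.

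**Definition 2.1.** An algorithm is *safe* if $\mathcal R(\mathrm A)\le\mathcal R(\mathrm{Avg})$ in the Normal model for all $\vec\mu$ and $\vec\sigma$.

### 2.2 Known Competence

The best linear unbiased estimator (BLUE) uses the weights $w_i^B:=v_B/\sigma_i^2$, where $v_B:=(\sum_i\sigma_i^{-2})^{-1}$. In the Normal model its risk is $mv_B$.

Given an algorithm $\mathrm A$ and a variance estimator $\psi$, the algorithm $\mathrm{Eb}^\psi_{\mathrm A}$ of Ben Shabat et al. keeps the mean of $\mathrm A(\boldsymbol X)$ and multiplies its centered part $x$ by $1-(m-3)\psi(\boldsymbol X)/\|x\|^2$. Taking $\mathrm A=\mathrm{BLUE}$ and $\psi=v_B$ gives their known-competence algorithm $\mathrm{EbBlue}$. Its risk per question is approximately
$$\mathrm{Opt}\big(\tau^2;(\sigma_i^2)_i\big):=\Big(\frac1{\tau^2}+\sum_i\frac1{\sigma_i^2}\Big)^{-1},$$
which we take to be $0$ when $\tau=0$.

## 3 Estimated Competence

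Call $\mathrm A$ *shift-equivariant* if adding the same vector to every row of $\boldsymbol X$ adds that vector to the output. Call $\psi$ *shift-invariant* if this operation leaves it unchanged. Any weighted mean whose weights are computed from the workers' disagreements is shift-equivariant, and so is the median.

**Proposition 3.1.** *Let $\mathrm A$ be shift-equivariant and not almost everywhere equal to $\mathrm{Avg}$, and let $\psi$ be shift-invariant. Then neither $\mathrm A$ nor $\mathrm{Eb}_{\mathrm A}^\psi$ is safe.*

The proof is in Appendix A.1. It shows that the two steps cannot be designed separately: the choice of weights must depend on how much shrinkage is going to gain.

### 3.1 General Model

Our first algorithm forms a cautious estimate $\delta_0$, which only shrinks the average, and a bold estimate $\delta_1$, which imitates $\mathrm{EbBlue}$. It then mixes them.

> **Algorithm 1: SafeEb.** Let $\eta:=m^{-1/12}$.
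>
> 1. $\hat a\leftarrow\frac1{n(n-1)}\sum_i\|x_i-y\|^2$. If $\hat a=0$, return $\mathrm{Avg}(\boldsymbol X)$.
> 2. $\rho\leftarrow\hat a/(\|y\|^2+\hat a)$ and $\delta_0\leftarrow(1-\rho)y$.
> 3. $\hat s_i\leftarrow\frac n{n-2}(\|x_i-y\|^2-\hat a)$ and $\hat t_i\leftarrow(1-\eta)(\hat s_i)_++\eta n\hat a$.
> 4. $\hat v\leftarrow(\sum_i1/\hat t_i)^{-1}$, $\ \hat w_i\leftarrow\hat v/\hat t_i$ and $\hat B\leftarrow\sum_i\hat w_ix_i$.
> 5. $\hat M\leftarrow(\|y\|^2-\hat a)_+$, $\ \hat\gamma\leftarrow\hat M/(\hat M+\hat v)$ and $\delta_1\leftarrow\hat\gamma\hat B$.
> 6. $\phi\leftarrow\Big[\min\Big\{\frac{\hat a-\hat v}{\eta\hat a}-1,\ 2-\frac{\eta\hat M}{n\hat a}\Big\}\Big]_0^1$.
> 7. If $\|y\|^2+\|\hat B\|^2\le\hat a/\eta$, set $\chi\leftarrow1$. Otherwise set $\chi\leftarrow\phi^4$.
> 8. Return $\bar X\vec1+(1-\chi)\delta_0+\chi\delta_1$.

The bold estimate is used in two situations. In the first, the true answers are so similar that the budget is large. In the second, weighting appears to help ($\hat v$ is well below $\hat a$) and the spread is not excessive. The running time is $O(nm)$.

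**Theorem 3.2.** *There are absolute constants $m_0$ and $C$ such that in the general model, for all $m\ge m_0$, all $n\ge3$, every ground truth and all error distributions,*
$$\mathcal R(\mathrm{SafeEb})\le\mathcal R(\mathrm{Avg})-\frac d8\cdot\frac{(\bar\sigma^2/n)^2}{\tau^2+\bar\sigma^2/n},\tag{1}$$
*and, with $\tilde\sigma_i^2:=(1-\eta)\sigma_i^2+\eta\bar\sigma^2$,*
$$\mathcal R(\mathrm{SafeEb})\le\mathcal R_0+d\cdot\mathrm{Opt}\big(\tau^2;(\tilde\sigma_i^2)_i\big)+C\eta d\,\frac{\tau^2+\bar\sigma^2}n.\tag{2}$$

In words, (1) is strict domination with no error term, and (2) says that the algorithm learns both the right weights and the right amount of shrinkage. Since $m_0$ and $C$ do not depend on $n$, there may be far more workers than questions.

**Corollary 3.3.** *In the Normal model, let $m\ge m_0$ and $K\ge1$. If $\min_i\sigma_i^2\ge\bar\sigma^2/K$ and $\bar\sigma^2/(Kn)\le\tau^2\le K\bar\sigma^2$, then*
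$$\mathcal R(\mathrm{SafeEb})\le\big(1+CK^2m^{-1/12}\big)\,\mathcal R(\mathrm{EbBlue}).$$

The algorithm does not know $K$, and (1) holds whether or not these conditions do. The proofs are in Appendices A.2–A.4.

### 3.2 Normal Model

The budget in (1) decays like $1/\tau^2$, and Algorithm 1 gives up on weighting when the spread is large. We now ask when giving up is necessary. Let $\mathsf{AM}$, $\mathsf{GM}$ and $\mathsf{HM}$ be the arithmetic, geometric and harmonic means of $\sigma_1^2,\dots,\sigma_n^2$, and define
$$I(\vec\sigma):=\frac12\log\frac{\mathsf{AM}^{\,n-1}\,\mathsf{HM}}{\mathsf{GM}^{\,n}}.$$
This is the Kullback–Leibler divergence, per question, between the disagreements of these workers and those of $n$ equally competent workers with variance $\mathsf{AM}$.

**Theorem 3.4.** *Consider the Normal model with fixed $n\ge3$.*

*(a) For $m\ge m_1(n)$, Algorithm 2 below has strictly smaller risk than $\mathrm{Avg}$ for all $\vec\mu$ and $\vec\sigma$. For every $\vec\sigma$ and every $0<r<I(\vec\sigma)$,*
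$$\lim_{m\to\infty}\ \sup_{\vec\mu:\ \tau^2\le e^{rm}}\frac{\mathcal R(\text{Algorithm 2})}{\mathcal R(\mathrm{BLUE})}=1 .$$

*(b) For every sequence $\mathrm A_m$ of safe algorithms, every $\vec\sigma$ and every $r>I(\vec\sigma)$,*
$$\lim_{m\to\infty}\ \sup_{\vec\mu:\ \tau^2\le e^{rm}}\frac{\mathcal R(\mathrm A_m)}{\mathcal R(\mathrm{Avg})}=1 .$$

For example, take three workers with variances $1,1,4$. The critical spread is $(4/3)^{m/2}$. At any smaller exponential rate, a safe algorithm achieves the BLUE's risk of $4/9$ per question. At any larger rate, no safe algorithm guarantees less than the average's $2/3$. Algorithm 2 is given neither $r$ nor $\vec\sigma$.

To define it, let $k:=n-1$. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns orthogonal to $\vec1$, and denote its rows by $U_i^\top$. The disagreements are summarized by
$$Z:=(x_1,\dots,x_n)U\in\mathbb R^{m\times k},\qquad S:=Z^\top Z/d .$$
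Let $P$ be the projection on the column space of $Z$. We measure the spread by $T:=\|y-Py\|^2$. With $\Lambda:=\log m$, put
$$u(S):=\frac{\operatorname{tr}S}k,\qquad I(S):=\frac12\log\frac{u(S)^k}{\det S},\qquad c(S):=\frac1{n-2}\sum_i(U_i^\top SU_i)\,U_i,$$
$$J(S,T):=\min\Big\{\Lambda\Big(I(S)-\frac1d\log\Big(1+\frac T{u(S)}\Big)\Big),\ \log\Lambda-I(S)\Big\},$$
$$f(S,T):=\big(u(S)\,[J(S,T)-1]_0^1\big)^2 .$$
The first entry of $J$ compares the evidence for unequal competences with the spread. The second keeps $S$ well conditioned. Let $\partial_if$ be the derivative of $f$ in $S$ along $U_iU_i^\top$, with $T$ held fixed. Set it to $0$ on the null set where it does not exist.

> **Algorithm 2.**
>
> 1. If $J(S,T)\ge3$, set $b_1\leftarrow S^{-1}c(S)$. Otherwise set $b_1\leftarrow0$.
> 2. $h_i\leftarrow\frac2d\,\partial_if+\frac{d-k-1}d\,f\,U_i^\top S^{-1}U_i$ for $i\le n$, and $b_2\leftarrow-m^{-4}S^{-1}U^\top h$.
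> 3. Return $\bar X\vec1+(1-\rho/m)y-Zb_1-Zb_2$, with $\rho$ as in Algorithm 1.

The term $b_1$ switches to the estimated BLUE when the evidence is strong, and it is occasionally wrong. The term $b_2$ is a tiny reweighting triggered by slightly weaker evidence. An exact identity shows that it points in the right direction on average. It fires so much more often than $b_1$ errs that it pays for those errors.

This argument fails only when the workers are almost equally competent. There both terms fire so rarely that the Empirical Bayes term pays for them. The proof is in Appendices A.5–A.7.

## 4 Related work

The Normal model, the algorithms of Section 2.2, and the idea of bringing Empirical Bayes to truth discovery are taken from Ben Shabat et al. (2022). Their guarantees for estimated competence compare an algorithm with its own unshrunk version, under conditions that involve the unknown distribution.

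The closest domination result we know is that of George (1991). For two Gaussian sources with unknown variances, he shows that a fixed weighted mean is dominated by Stein estimators, although no independent variance estimate is available. Our cautious estimate is of this kind, in a form that goes back to Stein (1956). Fathi et al. (2022) study shrinkage under non-Gaussian noise. In these results the estimator being shrunk is fixed. To our knowledge, exact domination of the average has not previously been combined with asymptotically optimal learned weights, and the threshold of Theorem 3.4 is new.

The estimates $\hat s_i$ are due to Grubbs (1948), and appear in truth discovery in Meir et al. (2019). Graybill and Deal (1959) compare estimated weights with a single source, using replicated observations. Compton and Valiant (2024) and Han, Shetty and Shkrob (2026) obtain near-optimal rates under unknown variances, which do not imply domination. Claeskens et al. (2016) explain the forecast combination puzzle by the randomness of estimated weights, which is also the mechanism behind Proposition 3.1.

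Optimizing subject to a cap on the risk goes back to Hodges and Lehmann (1952). Our lower bound combines an integration by parts familiar from admissibility theory (Brown, 1971), the cosine prior (Bickel, 1981), and a change of measure in the spirit of Brown and Low (1996). The statistic $I(S)$ is a function of Mauchly's (1940) sphericity criterion, and $h$ comes from the Stein–Haff identity (Haff, 1979).

## 5 Conclusion

With enough questions, one need not choose between the reliability of the average and the efficiency of optimal weights. Empirical Bayes can pay for learning the competences. For Gaussian workers it can do so exactly as long as the logarithm of the spread is, to leading order, below the evidence $mI(\vec\sigma)$ that the workers differ.

We have not optimized the exponent $1/12$. The values of $m_0$ and $m_1(n)$ given by our proofs are far beyond practical sizes, and we report no experiments. Practical constants, and workers who answer only some of the questions, are left for future work.

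## Appendix A: Proofs

### A.1 Proposition 3.1

By equivariance, $g:=\mathrm A-\mathrm{Avg}$ is a function of the differences between rows. For Gaussian workers of equal variance, these differences are independent of $\mathrm{Avg}$. Hence $\mathcal R(\mathrm A)=\mathcal R(\mathrm{Avg})+E\|g\|^2>\mathcal R(\mathrm{Avg})$, and neither risk depends on $\vec\mu$.

Now hold the errors fixed and let $\tau\to\infty$. Then $\psi$ and $\mathrm A(\boldsymbol X)-\vec\mu$ stay fixed, so $\mathrm{Eb}_{\mathrm A}^\psi(\boldsymbol X)-\mathrm A(\boldsymbol X)\to0$. By Fatou's lemma, $\liminf\mathcal R(\mathrm{Eb}^\psi_{\mathrm A})\ge\mathcal R(\mathrm A)$. ∎

### A.2 Lemmas for the general model

In A.2–A.4, $C$ denotes absolute constants and $m$ exceeds an absolute constant. In particular $\eta\le\frac12$ and $1/d\le2\eta^{12}$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of the length of a random vector.

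**Conditioning.** Permuting each worker's errors by an independent uniform permutation does not change their joint law. Do so, and condition on the unpermuted errors. The $\epsilon_i$ are then independent with mean zero, the numbers $s_i:=\|\epsilon_i\|^2$ are constants, and $E\langle\epsilon_i,x\rangle^2=s_i\|x\|^2/d$ for every centered $x$. All expectations are conditional until the last step of A.3.

For fixed coefficients $w_i$, let $b=\sum_iw_i\epsilon_i$ and $v_0=\sum_iw_i^2s_i$. Expanding, and using $\langle x,\epsilon_i\rangle^2\le s_i\|x\|^2$ for the fourth moment, we get for centered $x$
$$\begin{gathered}E\|b\|^2=v_0,\qquad \operatorname{Var}\|b\|^2\le2v_0^2/d,\qquad E[\langle x,b\rangle\|b\|^2]=0,\\ E\langle x,b\rangle^2=\|x\|^2v_0/d,\qquad E\langle x,b\rangle^4\le4\|x\|^4v_0^2/d .\end{gathered}\tag{3}$$

Put
$$M:=\|\theta\|^2,\quad \bar s:=\tfrac1n\textstyle\sum_is_i,\quad a:=\bar s/n,\quad e:=y-\theta,\quad q:=\|e\|^2,\quad z:=\langle\theta,e\rangle .$$
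If $a=0$, both SafeEb and Avg recover $\theta$ exactly, so assume $a>0$. We have $Eq=a$, $\ 0\le q\le\bar s$, and
$$\hat a=a-\frac{q-a}{n-1}\le\tfrac32a,\qquad |\hat M-M|\le2|z|+\tfrac32|q-a|.\tag{4}$$
On the event $\hat a=0$ we set $\rho=\phi=\hat t_i=\hat v=0$, $\hat w_i=1/n$ and $\hat\gamma=1$. Then $\delta_0=\delta_1=y$, and the identities below remain valid.

Let $L_j:=\|\delta_j-\theta\|^2$ for $j=0,1$.

**Lemma A.1 (the budget).** $EL_0\le a-\dfrac{a^2}{4(M+a)}$.

*Proof.* Let $W:=2\langle y,e\rangle-\hat a=2(z+q)-\hat a$. Since $\rho\|y\|^2\le\hat a$, we have $L_0\le q-\rho W$. Put $N:=M+2a$ and
$$\Delta:=\|y\|^2+\hat a-N=2z+\tfrac{n-2}{n-1}(q-a).$$
Then $N\rho=\hat a-\rho\Delta$. By (3) and (4), $E[\hat aW]\ge(1-3/d)a^2$ and $E\Delta^2\le4aN/d$.

Next, $\rho W^2\le8\hat aq+2\hat a^2\le Ca(q+a)$ and $\rho N\le\rho(2\|y\|^2+2q+2a)\le C(q+a)$. Multiplying these gives $E[\rho^2W^2]\le Ca^3/N$. By Cauchy–Schwarz,
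$$N\,E[\rho W]=E[\hat aW]-E[\rho W\Delta]\ge(1-C/\sqrt d)\,a^2\ge a^2/2 .$$
Finally, $N\le2(M+a)$. ∎

The quantities that Algorithm 1 estimates are
$$t_i:=(1-\eta)s_i+\eta\bar s,\quad v:=\Big(\sum_i1/t_i\Big)^{-1},\quad w_i:=v/t_i,\quad \gamma:=\frac M{M+v}.$$
From now on $b$ and $v_0$ refer to these weights, and $B:=\theta+b$. We have $\eta a\le v\le a$. Also $v=\sum_iw_i^2t_i\ge(1-\eta)v_0+\eta a$, so $v_0\le v$.

Let $\ell(x):=Mx/(M+x)=\min_\lambda\{\lambda^2x+(1-\lambda)^2M\}$. Let $\phi_*$ be defined like $\phi$, with $a,v,M$ in place of $\hat a,\hat v,\hat M$.

**Lemma A.2 (accuracy).** *Let $\zeta:=(L_1-\ell(v))_++(\ell(a)-L_0)_+$. Then $\hat w_i\le2/(\eta n)$, and:*

1. $\|\hat B-B\|_2\le C\eta^4\sqrt a$;
2. $E\zeta\le C\eta^4a$;
3. *if $M\le16\bar s/\eta$, then $\|\phi-\phi_*\|_4\le C\eta/\sqrt n$.*

*Proof.* Since $(\hat s_i)_+\le\frac n{n-2}\|x_i-y\|^2$, we have $\hat v\le n^{-2}\sum_i\hat t_i\le2\hat a$. Together with $\hat t_i\ge\eta n\hat a$, this bounds $\hat w_i$.

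Let $\xi_i:=\langle\epsilon_i,e-\epsilon_i/n\rangle$. Then $\hat s_i-s_i=\frac n{n-2}(q-\hat a-2\xi_i)$, so $|\hat t_i-t_i|\le6(|\xi_i|+|q-a|)$. Apply (3) conditionally on $\epsilon_i$, and use $(q-a)^4\le\bar s^2(q-a)^2$. For $p\in\{2,4\}$ this gives
$$\|q-a\|_p\le C\sqrt{\bar sa}\,d^{-1/p},\qquad\|\hat t_i-t_i\|_p\le C\sqrt{(s_i+\bar s)a}\;d^{-1/p}.\tag{5}$$
From $\hat w_i\hat t_i=\hat v$, $\ w_it_i=v$ and $\sum_iw_i(\epsilon_i-b)=0$ we obtain
$$\hat B-B=\sum_i\hat w_i\,\frac{t_i-\hat t_i}{t_i}\,(\epsilon_i-b),\qquad\hat v-v=\sum_i\hat w_iw_i(\hat t_i-t_i).\tag{6}$$
Since $s_i\le2t_i$, we have $\|b\|^2\le\sum_iw_is_i\le2nv\le2\bar s$. Therefore (5), (6) and Minkowski's inequality give
$$\|\hat v-v\|_p\le\frac{C}{\eta n}\sqrt{\bar sa}\,d^{-1/p}=\frac{Ca}{\eta\sqrt n}\,d^{-1/p}.\tag{7}$$

*Part 1.* We have $\|\epsilon_i-b\|\le C\sqrt{s_i+\bar s}$ and $s_i+\bar s\le2t_i/\eta$. By (5) and (6), $\|\hat B-B\|_2\le C\eta^{-2}\sqrt{a/d}\le C\eta^4\sqrt a$.

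*Part 2.* Start from
$$(M+v)(\hat\gamma-\gamma)=\hat\gamma(v-\hat v)+(1-\hat\gamma)(\hat M-M).$$
Here $\|\hat v-v\|_2^2\le C\eta^{10}a^2$, $\ \|\hat M-M\|_2^2\le C\eta^{12}(M+a)a$, and $M+v\ge\eta(M+a)$. Thus $(M+v)E(\hat\gamma-\gamma)^2\le C\eta^9a$.

Since $\|B\|^2\le2(M+v)+2\big|\|b\|^2-v_0\big|$ and $|\hat\gamma-\gamma|\le1$, (3) yields
$$E[(\hat\gamma-\gamma)^2\|B\|^2]\le3(M+v)E(\hat\gamma-\gamma)^2+2v/d\le C\eta^9a .$$
With Part 1, this gives $\|\delta_1-\gamma B\|_2\le C\eta^4\sqrt a$. Moreover,
$$\|\gamma B-\theta\|^2\le\ell(v)+\big|\|b\|^2-v_0\big|+2(1-\gamma)|\langle\theta,b\rangle| .$$
The last two terms have expectation at most $Ca/\sqrt d$, because $(1-\gamma)^2M\le v$. Expanding $L_1$ around $\gamma B$ and applying Cauchy–Schwarz, we get $E(L_1-\ell(v))_+\le C\eta^4a$.

For the other half of $\zeta$ we may assume $M>0$. Let $\lambda:=1-\rho$. Using $2\lambda(1-\lambda)\sqrt{Ma}\le\lambda^2a+(1-\lambda)^2M$, we have
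$$L_0=\lambda^2q-2\lambda(1-\lambda)z+(1-\lambda)^2M\ge\Big(1-\frac{|z|}{\sqrt{Ma}}-\frac{|q-a|}a\Big)_+\ell(a).$$
Hence $E(\ell(a)-L_0)_+\le Ca/\sqrt d$.

*Part 3.* If $\hat a\ge a/2$, then $v\le a$ and $\eta M\le16\bar s$ imply
$$|\phi-\phi_*|\le C\Big(\frac{|\hat v-v|+|\hat a-a|}{\eta a}+\frac{\eta|\hat M-M|}{\bar s}\Big).$$
If $\hat a<a/2$, the same bound holds because $|\phi-\phi_*|\le1$. By (3), (4), (5) and (7),
$$\|\hat v-v\|_4+\|\hat a-a\|_4\le\frac{C\eta^2a}{\sqrt n},\qquad\|\hat M-M\|_4\le C\eta^3\sqrt{(M+\bar s)a}\le\frac{C\bar s}{\sqrt n}.$$
Substituting proves the claim. ∎

### A.3 Theorem 3.2

Let $L$ be the squared error of the centered output. By convexity, $L\le L_0+\chi(L_1-L_0)$. With $G:=\ell(a)-\ell(v)\in[0,a]$, we have $L_1-L_0\le\zeta-G$. Let $F$ be the event tested in Step 7.

**Domination.** We claim that
$$E[\chi(L_1-L_0)]\le C\eta^2\frac{a^2}{M+a}.\tag{8}$$

*Small spread: $M\le16a/\eta$.* The left side is at most $E\zeta\le C\eta^4a$, which suffices.

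*Large spread: $M\ge16\bar s/\eta$.* Since $q\le\bar s$, we have $\|y\|^2\ge9\bar s/\eta$. By (4), $F$ fails and $\phi=0$. Thus $\chi=0$ surely.

*Intermediate spread: $16a/\eta<M<16\bar s/\eta$.* We use
$$\chi(L_1-L_0)\le\mathbf 1_FL_1+\phi^4(\zeta-G).$$
On $F$, both $\|y\|$ and $\|\hat B\|$ are at most $\sqrt M/2$. Hence $L_1\le3M$ and $q\ge M/4\ge4a$ there. By Chebyshev's inequality, $E[\mathbf 1_FL_1]\le Ca^2/(dM)$.

Put $\Delta_\phi:=|\phi-\phi_*|$. Then $\phi_*^4/8-\Delta_\phi^4\le\phi^4\le8\phi_*^4+8\Delta_\phi^4$, so
$$E[\phi^4(\zeta-G)]\le\phi_*^4\,(8E\zeta-G/8)+E[\Delta_\phi^4(8\zeta+G)].$$
If $\phi_*>0$, then $a-v>\eta a$ and
$$G=\frac{M^2(a-v)}{(M+a)(M+v)}\ge\frac{\eta a}4 .$$
The first term is therefore nonpositive, by Lemma A.2(2).

For the second term, $\|\hat B-\theta\|^2\le\sum_i\hat w_is_i\le2\bar s/\eta$. So $L_1$, and with it $8\zeta+G$, is surely at most $C\bar s/\eta$. By Lemma A.2(3), the term is at most $C\eta^3\bar s/n^2=C\eta^3a/n$. Since $M+a\le17na/\eta$, (8) follows.

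Combining (8) with Lemma A.1, for large $m$,
$$EL\le a-\frac{a^2}{8(M+a)}.\tag{9}$$

**Efficiency.** We claim that
$$EL\le\ell(v)+C\eta(a+M/n).\tag{10}$$
If $M\ge\bar s/\eta$, then $a\le\eta M/n$, and (9) suffices. If $M>a/(16\eta)$ and $a-v<2\eta a$, then $a\le\ell(v)+v^2/M+2\eta a\le\ell(v)+18\eta a$, and again (9) suffices.

Two cases remain, and in both we show that $E(1-\chi)\le C\eta$.

- Suppose $M<\bar s/\eta$ and $a-v\ge2\eta a$. Then $\phi_*=1$ and $1-\chi\le4\Delta_\phi$, so Lemma A.2(3) applies.
- Suppose $M\le a/(16\eta)$. Then $F$ holds whenever $\hat a\ge a/2$ and $q+\|\hat B-\theta\|^2\le a/(8\eta)$. The first condition fails with probability at most $C/d$. The second fails with probability at most $C\eta$, by Lemma A.2(1) and Markov's inequality.

Now $L\le L_1+(1-\chi)L_0$ and $L_0\le2q+2\hat a\le5a+2|q-a|$. Lemma A.2(2) gives (10).

**Removing the conditioning.** We have $Es_i=d\sigma_i^2$ and $M=d\tau^2$. The function $a^2/(M+a)$ is convex in $a$, and $\ell(v)=(1/M+\sum_i1/t_i)^{-1}$ is concave in $(s_i)_i$. Jensen's inequality turns (9) into (1), and (10) into (2). ∎

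### A.4 Corollary 3.3

Write $\mathrm{Opt}$ for $\mathrm{Opt}(\tau^2;(\sigma_i^2)_i)$. Let $\lambda:=d\tau^2/v_B$, let $N$ be Poisson with mean $\lambda/2$, and put $H:=E[1/(d-2+2N)]$. The James–Stein risk formula gives
$$\mathcal R(\mathrm{EbBlue})=v_B\big(m-(d-2)^2H\big).$$
We bound $H$ as in Casella and Hwang (1982):
$$1=(d-2)H+\lambda E\frac1{d+2N}\ge(d-2)H\,(1+\lambda/d).$$
It follows that $\mathcal R(\mathrm{EbBlue})\ge dv_B\lambda/(d+\lambda)=d\cdot\mathrm{Opt}$.

The assumptions give $\bar\sigma^2/n\le2K\,\mathrm{Opt}$ and $\tilde\sigma_i^2\le(1+K\eta)\sigma_i^2$. The right side of (2) is thus at most $(1+CK^2\eta)\,d\cdot\mathrm{Opt}$. ∎

### A.5 Lemmas for the Normal model

Let $D:=\operatorname{diag}(\sigma_i^2)$, $\ \Sigma:=U^\top DU$ and $\beta:=-U^\top w^B$. The eigenvalues of $\Sigma$ lie between $\min_i\sigma_i^2$ and $\max_i\sigma_i^2$, and $\|\beta\|=\|w^B-\vec1/n\|\le1$.

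**Lemma A.3.** *We have $u(\Sigma)=\mathsf{AM}$, $\ I(\Sigma)=I(\vec\sigma)$, $\ c(\Sigma)=\Sigma\beta$, and $U_i^\top\Sigma^{-1}U_i=w_i^B(1-w_i^B)/v_B$.*

*Proof.* The matrix $UU^\top$ is the projection orthogonal to $\vec1$. Hence $U_i^\top\Sigma U_i=(1-2/n)\sigma_i^2+\mathsf{AM}/n$. Summing over $i$ gives $u(\Sigma)$. Since $\sum_iU_i=0$, we also get $c(\Sigma)=U^\top D\vec1/n$. This equals $\Sigma\beta=U^\top D(\vec1/n-w^B)$, because $Dw^B=v_B\vec1$.

Cramer's rule in the basis $(U,\vec1/\sqrt n)$ gives $\det\Sigma=\det D\cdot\vec1^\top D^{-1}\vec1/n=\mathsf{GM}^n/\mathsf{HM}$, and hence $I(\Sigma)$.

Finally, $U\Sigma^{-1}U^\top=D^{-1}-v_BD^{-1}\vec1\vec1^\top D^{-1}$, since both sides map $\vec1$ to $0$ and $DU$ to $U$. Take diagonal entries. ∎

Identify the centered vectors with $\mathbb R^d$. The rows of $Z$ are then independent $\mathcal N(0,\Sigma)$ vectors, so $dS$ is Wishart with $d$ degrees of freedom.

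For positive definite matrices, let $\operatorname{dist}(S,S')$ be the least $t$ with $e^{-t}S\preceq S'\preceq e^tS$ (the Thompson metric). The next lemma says that an atypical set is far less likely than its own neighborhood.

**Lemma A.4.** *Let $0<t\le1$, let $\mathcal H\subseteq\{S:\operatorname{dist}(S,\Sigma)>2t\}$ be measurable, and let $\mathcal H'$ be its open $2t$-neighborhood. Then*
$$\Pr(S\in\mathcal H)\le C_k\,e^{-dt^2/16}\Pr(S\in\mathcal H').$$

*Proof.* The metric and the measure $\nu(dS)=(\det S)^{-(k+1)/2}dS$ are invariant under congruence, so assume $\Sigma$ is the identity. The density of $S$ with respect to $\nu$ is
$$p(S)\propto\exp\Big(-\frac d2\sum_l\jmath(\lambda_l)\Big),\qquad\jmath(\lambda):=e^\lambda-\lambda-1,$$
where the $\lambda_l$ are the ordered logarithms of the eigenvalues of $S$.

Given $S\in\mathcal H$, obtain $S'$ by moving each $\lambda_l$ towards $0$ by $\min\{t,|\lambda_l|\}$. Let $t':=t/(4k)$ and $\operatorname{dist}(S'',S')<t'$. By monotonicity of eigenvalues, $|\lambda_l''-\lambda_l'|<t'$.

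Each $\lambda_l''$ thus lies between $0$ and $\lambda_l$, or in $[-t',t']$. In either case $\jmath(\lambda_l'')\le\jmath(\lambda_l)+t'^2$. For some $l$ we have $|\lambda_l|>2t$, and there $\jmath(\lambda_l)-\jmath(\lambda_l'')\ge\frac t2(1-e^{-t})\ge t^2/4$. Therefore $p(S)\le e^{-dt^2/16}p(S'')$.

Let $V(\cdot)$ be the $\nu$-volume of a ball as a function of its radius. Averaging over $S''$ gives
$$p(S)\le\frac{e^{-dt^2/16}}{V(t')}\int_{\operatorname{dist}(S'',S)<2t}p(S'')\,\nu(dS'').$$
Integrate over $S\in\mathcal H$ and use Fubini. This proves the claim with the factor $V(2t)/V(t')$. That factor is bounded in terms of $k$, since the ball of radius $t$ at the identity is an operator-norm ball of radius $\sinh t$, and $\nu$ is comparable to Lebesgue measure on the ball of radius $2$. ∎

### A.6 Theorem 3.4(a)

Here the constants $C$ depend only on $n$, and $m$ is large in terms of $n$. Algorithm 2 commutes with rescaling, so assume $\mathsf{AM}=1$. Write $\langle b,b'\rangle_S:=b^\top Sb'$, and let $\delta$ be the centered output.

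**Step 1: Reduction to a fixed $T$.** The centered BLUE is $y-Z\beta=\theta+\sqrt{v_B}\,\xi$, where $\xi$ is standard normal and independent of $Z$. By rotation invariance, $P$ is uniformly distributed and independent of $S$. Since $y-Py$ is a function of $P$ and $\xi-P\xi$, the statistic $T$ is independent of $S$.

Also, $P\xi$ has mean zero given $(Z,T)$. So for $b=b(S,T)$ with $E\|b\|_S^2<\infty$,
$$E\|y-Zb-\theta\|^2-E\|y-\theta\|^2=d\,E\big[\|b\|_S^2-2\langle b,\beta\rangle_S\big].$$

Write $\delta$ as the convex combination
$$\delta=\tfrac1m\delta_0+\tfrac23\big(y-\tfrac32Zb_1\big)+\tfrac14(y-4Zb_2)+\big(\tfrac1{12}-\tfrac1m\big)y .$$
Apply Lemma A.1 and Jensen's inequality, noting that $Ea=d/n\ge1$. We get
$$\mathcal R(\text{Algorithm 2})-\mathcal R(\mathrm{Avg})\le-\frac1{4m(M+1)}+d\,E[Q_1+Q_2],\tag{11}$$
where
$$Q_1:=\tfrac32\|b_1\|_S^2-2\langle b_1,\beta\rangle_S,\qquad Q_2:=4\|b_2\|_S^2-2\langle b_2,\beta\rangle_S .$$
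We will show that, uniformly in $\vec\sigma$ and $T$,
$$E[Q_1+Q_2\mid T]\le e^{-\sqrt m}\min\{1,1/T\}.\tag{12}$$

This suffices. Indeed, $\|x\|^{-2}$ is superharmonic in dimension $d-k\ge4$, so $E[1/T\mid P]\le\|\theta-P\theta\|^{-2}$ when $M>0$. The ratio $\|\theta-P\theta\|^2/M$ is $\mathrm{Beta}(\frac{d-k}2,\frac k2)$, and its reciprocal has mean $\frac{d-2}{d-k-2}\le2$. Thus $E\min\{1,1/T\}\le\min\{1,2/M\}\le3/(M+1)$, and the right side of (11) is negative.

In Steps 2–4, $T$ is fixed and expectations are over $S$.

**Step 2: Pointwise bounds.** Both $b_1$ and $b_2$ vanish where $J<1$. Where $J\ge1$ we have $I(S)\le\log\Lambda$, so the eigenvalues of $S$ lie in $[u/(C\Lambda^2),\,ku]$.

On this set, with $\omega:=[J-1]_0^1$, we have $\|\nabla J\|\le C\Lambda^3/u$ almost everywhere, and hence $\|h\|\le C\Lambda^3u\omega$. Therefore
$$\|b_1\|_S^2\le C\Lambda^2u,\qquad\|b_2\|_S^2\le C\Lambda^8m^{-8}u\omega^2,\qquad\|\beta\|_S^2\le ku.\tag{13}$$
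The first entry of $J$ gives $\mathbf 1_{J\ge1}\le e^{-d/\Lambda}e^{dI(S)}u/(u+T)$. It follows that
$$u\,\mathbf 1_{J\ge1}\le e^{-d/\Lambda}\,e^{dI(S)}\,\mathbf 1_{I(S)\le\log\Lambda}\,(u+u^2)\min\{1,1/T\}.\tag{14}$$

Let $\varsigma:=1-\min_i\sigma_i^2/\max_i\sigma_i^2$. Note that $\max_iw_i^B-\min_iw_i^B\ge\varsigma/n$.

**Step 3: Almost equal competences, $\varsigma\le1/m$.** Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, with $dS_0$ standard Wishart. Then $u(S)\le2u(S_0)$ and $I(S)\le I(S_0)+C/m$.

The variables $u(S_0)$ and $I(S_0)$ are independent, as they are functions of the length and the direction of a standard Gaussian matrix. Moreover $\operatorname{tr}(dS_0)\sim\chi^2_{dk}$, and $\det(dS_0)$ is a product of independent $\chi^2_d,\dots,\chi^2_{d-k+1}$ variables. Dividing their negative moments gives
$$E\,e^{(d-k)I(S_0)}=k^{-k(d-k)/2}\,\frac{\Gamma(kd/2)}{\Gamma(k^2/2)}\prod_{j=0}^{k-1}\frac{\Gamma((k-j)/2)}{\Gamma((d-j)/2)}\le m^C,$$
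where the inequality follows from Gauss's multiplication formula.

Since $e^{kI(S)}\le\Lambda^k$ in (14), we conclude from (13) that $E[Q_1+Q_2]\le m^Ce^{-d/\Lambda}\min\{1,1/T\}$. This implies (12).

**Step 4: Unequal competences, $\varsigma>1/m$.** The Lebesgue density of $S$ is
$$p(S)\propto(\det S)^{(d-k-1)/2}\exp\big(-\tfrac d2\operatorname{tr}\Sigma^{-1}S\big).$$
By Step 2, $fp$ extends by zero to a Lipschitz function on all symmetric matrices, and it decays exponentially together with its gradient. Hence $\int\partial_i(fp)=0$, which reads
$$Eh_i=(Ef)\,U_i^\top\Sigma^{-1}U_i .$$
Since $\langle b_2,\beta\rangle_S=m^{-4}\sum_ih_i(w_i^B-1/n)$, Lemma A.3 gives
$$E\langle b_2,\beta\rangle_S=\frac{Ef}{m^4\,n\,v_B}\sum_{i<j}(w_i^B-w_j^B)^2(1-w_i^B-w_j^B).$$
Every summand is nonnegative. Keep only the pair with the largest and smallest weights. A third worker $l$ exists, and $\sigma_l^2\le n$, so $1-w_i^B-w_j^B\ge w_l^B\ge v_B/n$. Therefore
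$$E\langle b_2,\beta\rangle_S\ge n^{-4}m^{-6}\,Ef.\tag{15}$$

It remains to bound $Q_1+4\|b_2\|_S^2$. Let $t:=m^{-1/4}$ and $\mathcal X:=\{u\notin[1/m,m]\}$.

*(i) Extreme scale.* The largest eigenvalue of $\Sigma$ lies in $[1,k]$. So $u$ is stochastically between $\chi^2_d/(dk)$ and $\chi^2_{dk}/d$, and Chernoff's bound gives $\Pr(\mathcal X)\le(C/m)^{d/2}$. By (13), (14) and Cauchy–Schwarz, $\mathcal X$ contributes at most
$$\Lambda^{d+C}(C/m)^{d/4}\min\{1,1/T\}\le e^{-\sqrt m}\min\{1,1/T\}.$$

*(ii) The quadratic cost of $b_2$.* Off $\mathcal X$ we have $u\omega^2\le mf$. So $4\|b_2\|_S^2$ contributes at most $C\Lambda^8m^{-7}Ef$.

*(iii) Accurate switches: $J\ge3$ and $\operatorname{dist}(S,\Sigma)\le2t$.* Here $u\in[\frac12,2]$ and $\|S-\Sigma\|\le Ct$. By Lemma A.3, $S(b_1-\beta)=c(S-\Sigma)-(S-\Sigma)\beta$. Hence
$$\|b_1-\beta\|_S\le C\Lambda t.\tag{16}$$
The function $I$ is $k$-Lipschitz in $\operatorname{dist}$, so $I(\Sigma)\ge3/\Lambda-2kt\ge2/\Lambda$. Since $I(\Sigma)\le-\frac k2\log(1-\varsigma)$, we get $\varsigma\ge1/(C\Lambda)$. Thus $\|\beta\|\ge1/(C\Lambda)$ and $\|\beta\|_S\ge1/(C\Lambda^2)$. For large $m$ this gives $\|b_1-\beta\|_S\le\|\beta\|_S/3$, which implies $Q_1\le0$.

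*(iv) Inaccurate switches: $\mathcal H:=\{J\ge3,\ \operatorname{dist}(S,\Sigma)>2t\}\setminus\mathcal X$.* On $\mathcal H$ we have $Q_1\le C\Lambda^2m$. The function $J$ is $C\Lambda$-Lipschitz in $\operatorname{dist}$. So on the neighborhood $\mathcal H'$ we have $J\ge2$ and $f=u^2\ge1/(4m^2)$. By Lemma A.4,
$$E[Q_1\mathbf 1_{\mathcal H}]\le C\Lambda^2m^3e^{-dt^2/16}\,Ef .$$

Where $J<3$ we have $Q_1=0$. For large $m$, the gain (15) exceeds the sum of (ii) and (iv). Only (i) is left, so (12) holds. This proves strict domination.

**Step 5: Efficiency.** Fix $\vec\sigma$ and $r<r'<I(\vec\sigma)$. All limits below are uniform over $\tau^2\le e^{rm}$, a bound that our normalization changes only by a constant factor.

Since $ET\le M+dv_B$, we have $\Pr(T>e^{r'd})\to0$. By Lemma A.4, $\Pr(\operatorname{dist}(S,\Sigma)>2t)\le Ce^{-dt^2/16}$, so by (13) this event contributes $o(1)$ to $E\|b_1-\beta\|_S^2$.

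On its complement, (16) holds if $J\ge3$, and $\|b_1-\beta\|_S^2\le2k$ otherwise. For large $m$, we have $J\ge3$ there whenever $T\le e^{r'd}$. Hence $E\|b_1-\beta\|_S^2\to0$.

The output $\delta$ differs from the centered BLUE by $\rho y/m+Z(b_1-\beta)+Zb_2$. By the above, (13) and $\|\rho y\|^2\le\hat a$, this difference has expected squared length $o(m)$. The risk is therefore $mv_B+o(m)$. ∎

### A.7 Theorem 3.4(b)

Here we work with uncentered vectors. The data are equivalent to the pair $Y:=\mathrm{Avg}(\boldsymbol X)$ and $\tilde Z:=\boldsymbol X^\top U$. Write $\mathrm A_m=Y+g(Y,\tilde Z)$, $\ \tilde e:=Y-\vec\mu$ and $\alpha:=\mathsf{AM}/n$.

Let $K^2:=e^{rm}/2$, and draw $\vec\mu$ from the density
$$\Pi(\vec\mu):=\prod_jK^{-1}\cos^2\Big(\frac{\pi\mu_j}{2K}\Big)\quad\text{on }[-K,K]^m .$$
On this cube $\tau^2\le e^{rm}$. The Fisher information matrix of $\Pi$ is $\pi^2/K^2$ times the identity. Put $\varepsilon^2:=\alpha m\pi^2/K^2$.

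Let $\mathbb P_1$ be the joint law of truth and data under the variances $\vec\sigma$. Let $\mathbb P_0$ be the joint law when every variance equals $\mathsf{AM}$. Under both laws, $\tilde e$ has independent $\mathcal N(0,\alpha)$ entries.

**A safe algorithm rarely moves under $\mathbb P_0$.** Safety gives $E_0\|g\|^2<\infty$ and $E_0\|g\|^2\le-2E_0\langle g,\tilde e\rangle$. Under $\mathbb P_0$, the variables $\tilde e$ and $\tilde Z$ are independent. Integrating by parts in $\vec\mu$, with the data held fixed, we get
$$-E_0\langle g,\tilde e\rangle=\alpha E_0\langle g,\nabla\log\Pi(\vec\mu)\rangle\le\varepsilon\sqrt{\alpha E_0\|g\|^2}.$$
So $E_0\|g\|^2\le4\alpha\varepsilon^2$. The set $F:=\{\|g\|^2>\alpha\}$ therefore satisfies $\mathbb P_0(F)\le4\varepsilon^2$.

**Only the disagreements reveal competence.** For $j=0,1$, let $\mathbb Q_j$ be the law of $(\vec\mu,\tilde Z)$ under $\mathbb P_j$. It is the product of $\Pi$ and the law of $\tilde Z$. For every vector $x$,
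$$\big\|\sqrt{\Pi(\cdot-x)}-\sqrt\Pi\big\|_{L^2}\le\frac{\pi\|x\|}{2K}.$$
Apply this with $x=\tilde e$, conditionally on the errors. The triangle inequality in $L^2$ then gives
$$\big|\sqrt{\mathbb P_j(F)}-\sqrt{\mathbb Q_j(F)}\big|\le\varepsilon/2,\tag{17}$$
where $\mathbb P_j(F)$ is the probability that $(Y,\tilde Z)\in F$. In particular $\mathbb Q_0(F)\le7\varepsilon^2$.

**Change of measure.** Under $\mathbb Q_1$, the log-likelihood ratio $\log(d\mathbb Q_1/d\mathbb Q_0)$ is a sum of $m$ independent, identically distributed terms, one for each row of $\tilde Z$. By Lemma A.3, their mean is
$$\frac12\Big(\frac{\operatorname{tr}\Sigma}{\mathsf{AM}}-k+\log\frac{\mathsf{AM}^k}{\det\Sigma}\Big)=I(\vec\sigma).$$
Choose $I(\vec\sigma)<r'<r$. By the law of large numbers,
$$\mathbb Q_1(F)\le e^{r'm}\,\mathbb Q_0(F)+o(1)\to0 .$$
By (17), also $\mathbb P_1(F)\to0$.

Off $F$, the loss is at least $(\|\tilde e\|-\sqrt\alpha)_+^2$, and $\|\tilde e\|^2/m\to\alpha$ in probability. The $\Pi$-average of the risk is therefore at least $(1-o(1))\,m\alpha=(1-o(1))\,\mathcal R(\mathrm{Avg})$. Safety supplies the matching upper bound. ∎
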